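# Which kernel does an ℓ₁ loss see? Smoothness doubling and integer obstructions for random Fourier features

Claude

*Autonomous unpublished manuscript*

**Keywords:** Representative selection, Random Fourier features, Reproducing kernel Hilbert spaces, Matérn kernels, Exponential sums

## Abstract

Robust representative selection can measure reconstruction errors by the ℓ₁-norm of random Fourier features, as a proxy for the geometry of a kernel. We ask whether this loss is comparable to the norm of any kernel at all, uniformly over residuals that involve $n$ arbitrary points. We give a necessary and sufficient condition for all Gaussian scale mixtures, and identify a matching kernel whenever one exists. For Matérn features of smoothness $\nu$, with $2\nu$ not an integer, the loss matches the Matérn kernel of smoothness $2\nu$. The two norms agree within a factor $\sqrt n$ on each side, up to logarithms and in every dimension, and no kernel does essentially better. If $2\nu$ is an integer, a matching kernel exists exactly when $n\le 2\nu+1$. In particular, no kernel matches Laplacian features on three points.

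## 1. Introduction

A large dataset is often summarized by a few of its members, chosen so that they reconstruct the others. For non-linear data, the reconstruction is usually carried out in a Reproducing Kernel Hilbert Space (RKHS). Random Fourier features [2] supply explicit coordinates for this task, which makes non-quadratic losses available. The MoSSaRT method of Sedghi, Georgiopoulos and Atia [1] uses the ℓ₁-norm of the feature residuals, with the aim of resisting gross corruptions.

The squared ℓ₂-norm of such a residual is an unbiased estimate of its squared RKHS norm. No such identity holds for the ℓ₁-norm, and the analysis in [1] connects the two through a constant that depends on the optimizer. A uniform comparison faces two difficulties. Dense samples from a manifold have nearly dependent features, and corrupted samples can lie anywhere. We therefore assume nothing about the points and ask: *is the ℓ₁ loss comparable to the norm of some kernel, with constants depending only on the number of points in the residual? If so, which kernel?*

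### 1.1. Summary of contributions

First, we answer the question for every Gaussian scale mixture (Theorem 1). If any kernel matches the loss, then so does the kernel obtained by drawing the frequency scale twice and keeping the smaller value. Among the kernels $\exp(-\|\mathbf x-\mathbf y\|_2^\alpha)$ with $0<\alpha\le2$, only $\alpha=1$ has no match.

Second, we show that the ℓ₁ loss doubles the smoothness of a Matérn kernel, with dimension-free factors of order $\sqrt n$ up to logarithms (Theorem 2).

Third, we determine the best distortion attainable by any kernel, stationary or not (Theorem 3). It is $n^{1+o(1)}$ when $2\nu\notin\mathbb N$. When $2\nu\in\mathbb N$, it becomes infinite exactly at $n=2\nu+2$.

Finally, for $2\nu\notin\mathbb N$, the representatives that minimize the loss are approximately optimal for the doubled kernel. For every $\nu>1/2$, they can be arbitrarily poor for the kernel that generated the features (Corollary 2).

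### 1.2. Related work

Most analyses of random features concern the ℓ₂-norm. They include spectral approximation [3] and relative error for pairwise distances [4–6]. Cheng et al. [5] show that Laplacian features cannot preserve small distances with a bounded number of samples. That obstruction comes from sampling variance, whereas ours persists with infinitely many features and applies to every target kernel.

The closest work on the ℓ₁-norm is that of Raginsky and Lazebnik [7]. Their binary codes measure the two-point case of our loss, which they bound between multiples of $1-k$ and $\sqrt{1-k}$. Scetbon and Varoquaux [8] study metric and convergence properties of related $L^1$ distances. To our knowledge, neither the classification nor the Matérn comparison has appeared before.

A third line of work bounds exponential sums independently of their frequencies. Lemma 1 adapts the shift-invariance argument of Borwein and Erdélyi [9]; see [10] for Gaussian weights on the line. We use Turán's lemma [11] and Nelson's hypercontractivity [12]. Lemma 2 follows Henrici's treatment of departure from normality [13], and inequality (6) is in the spirit of Simon's three-annulus argument [14]. The logarithm at integer orders is familiar from Zygmund's smoothness classes [15].

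**Notation.** The vector $\boldsymbol\xi$ is standard Gaussian in $\mathbb R^m$, and $\mathbb N=\{1,2,\dots\}$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when both directions hold. The parameters on which $C$ may depend are stated in each case, and never include $m$ or the data.

## 2. Problem formulation

**Kernel Model 1.** Let $S$ be a positive random variable, independent of $\boldsymbol\xi$, with tail $T(R)=\mathbb P\{S>R\}$. The kernel and its random frequency are

$$k(\mathbf x,\mathbf y)=\mathbb E\exp(-S^2\|\mathbf x-\mathbf y\|_2^2/2),\qquad \boldsymbol\zeta=S\boldsymbol\xi .$$

We denote by $k^\flat$ the kernel with scale $\min\{S,S'\}$, where $S'$ is an independent copy of $S$.

**Remark 1.** By Schoenberg's theorem [16], the model covers every normalized continuous radial kernel that vanishes at infinity and is positive definite in all dimensions. The Matérn kernel $k_\nu$ has spectral density proportional to $(2\nu+\|\boldsymbol\zeta\|_2^2)^{-\nu-m/2}$. Its scale has law proportional to $w_\nu(R)\,dR/R$, where

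$$w_\nu(R)=R^{-2\nu}e^{-\nu/R^2},\qquad w_{2\nu}=w_\nu^2. \tag{1}$$

As in [1], the feature vector $\phi(\mathbf x)\in\mathbb R^r$ has entries $\sqrt{2/r}\,\sin(\boldsymbol\zeta_l^T\mathbf x+\beta_l)$. The frequencies are independent copies of $\boldsymbol\zeta$, and the phases are independent and uniform on $[0,\pi]$. An *$n$-term residual* is a function

$$f(\boldsymbol\zeta)=\sum_{j=1}^n c_je^{i\boldsymbol\zeta^T\mathbf x_j},$$

with distinct $\mathbf x_j\in\mathbb R^m$ and real, possibly zero, $c_j$. Since $\mathbb E_\beta|\operatorname{Im}(e^{i\beta}z)|=2|z|/\pi$, almost surely

$$\lim_{r\to\infty}\frac{\pi}{2\sqrt{2r}}\Big\|\sum_jc_j\phi(\mathbf x_j)\Big\|_1=L_k(f)\triangleq\mathbb E|f(\boldsymbol\zeta)|.$$

The loss $L_k(f)$ is also the mean of the normalized ℓ₁-norm for every $r$. The RKHS norm of the residual is given by $\|f\|_k^2=\sum_{j,l}c_jc_lk(\mathbf x_j,\mathbf x_l)$. With $N_p(R)\triangleq(\mathbb E|f(R\boldsymbol\xi)|^p)^{1/p}$,

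$$L_k(f)=\mathbb E N_1(S),\qquad \|f\|_k^2=\mathbb E N_2(S)^2. \tag{2}$$

A map $\psi$ from $\mathbb R^m$ to a real Hilbert space has *distortion $D$ on $n$ terms* if every $n$-term residual satisfies

$$L_k(f)\le\Big\|\sum_jc_j\psi(\mathbf x_j)\Big\|\le D\,L_k(f). \tag{3}$$

Let $D_n(k)$ be the infimum of those $D$ for which such a map exists in every dimension. All our lower bounds on $D_n(k)$ hold already for $m=1$.

## 3. Theoretical analysis

We first describe how $N_2(R)$ can vary with $R$ (Lemmas 1–4), and what (3) forces on the kernel (Lemma 5). The three theorems follow.

We may assume $f\ne0$. We may also assume $m\le n$, since only the projection of $\boldsymbol\xi$ onto the span of the points matters. Let $V$ be the complex span of the $n$ exponentials. It is invariant under translation and differentiation.

**Lemma 1.** *For $g\in V$, $p\in\{1,2\}$, $\mathbf z\in\mathbb R^m$ and $R>0$,*

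$$|g(\mathbf z)|^p\le n\,\mathbb E|g(\mathbf z+R\boldsymbol\xi)|^p .$$

*Hence $N_p(R)\le n^{1/p}N_p(R')$ for $0\le R\le R'$, and likewise with any $g\in V$ in place of $f$.*

**Proof.** Let $\boldsymbol\eta\sim\mathcal N(0,R^2\mathbf I/2)$, and give $V$ the norm $\|h\|=(\mathbb E|h(\boldsymbol\eta)|^p)^{1/p}$. Put $B(\mathbf y)=\sup_{\|h\|=1}|h(\mathbf y)|$.

For $p=2$, an orthonormal basis gives $B^2=\sum_j|b_j|^2$. For $p=1$, take an Auerbach basis, whose vectors and coordinate functionals all have norm one. It gives $B\le\sum_j|b_j|$. In both cases $\mathbb EB(\boldsymbol\eta)^p\le n$.

Let $A(\mathbf y)=\|g(\mathbf z+\mathbf y+\cdot)\|$. Then $|g(\mathbf z)|\le A(\mathbf y)B(-\mathbf y)$ for every $\mathbf y$. By Cauchy–Schwarz,

$$|g(\mathbf z)|^{p}\le\big(\mathbb E[A(\boldsymbol\eta)^{p/2}B(-\boldsymbol\eta)^{p/2}]\big)^2\le n\,\mathbb EA(\boldsymbol\eta)^p=n\,\mathbb E|g(\mathbf z+R\boldsymbol\xi)|^p .$$

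Averaging over an independent Gaussian $\mathbf z$ gives the second claim. □

**Lemma 2.** *Give $V$ the inner product $\mathbb E[g(R\boldsymbol\xi)\overline{h(R\boldsymbol\xi)}]$. For a unit vector $\mathbf u$, let $G=R\,\partial_{\mathbf u}$ act on $V$. Then, for every $\mathbf a\in\mathbb R^m$,*

$$\|G+G^*\|\le n,\qquad \|G-iR\,\mathbf u^T\mathbf a\|\le n+R\max_j\|\mathbf x_j-\mathbf a\|_2 .$$

**Proof.** Rescale so that $R=1$. By Gaussian integration by parts, $G^*g$ is the projection onto $V$ of $(\mathbf u^T\boldsymbol\xi)g-\partial_{\mathbf u}g$, and this function has squared norm $\|g\|^2+\|Gg\|^2$. Thus $\|G^*g\|^2-\|Gg\|^2\le\|g\|^2$.

Apply Gram–Schmidt to the exponentials. In the resulting basis, $G$ is upper triangular with diagonal entries $i\mathbf u^T\mathbf x_j$. Summing the last inequality over the first $t$ basis vectors yields

$$\sum_{j\le t<l}|G_{jl}|^2\le t .$$

Summing over $t<n$ shows that the strictly triangular part has Frobenius norm at most $n/\sqrt2$. Both bounds follow. □

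Call a scale $R$ *critical* if $1<R\|\mathbf x_j-\mathbf x_l\|_2<10n^2$ for some pair of points.

**Lemma 3.** *The critical scales are covered by $n-1$ intervals, each with endpoint ratio $10n^3$. For every interval $I\subset(0,\infty)$ free of critical scales, there is an entire function $F$ such that, for all $R\in I$ and integers $l\ge0$,*

$$\tfrac12F(R^2)\le N_2(R)^2\le\tfrac32F(R^2), \tag{4}$$

$$\sup_{0\le s\le R^2}|F^{(l)}(s)|\le n(8n^3)^lR^{-2l}F(R^2). \tag{5}$$

*Consequently, for $R_1\le R\le R_2$ in $I$ and every integer $d\ge0$,*

$$N_2(R)\le(3n)^{2d+2}\Big[(R/R_1)^dN_2(R_1)+(R/R_2)^{d+1}N_2(R_2)\Big]. \tag{6}$$

**Proof.** Take a minimum spanning tree of the points. If the longest edge on the tree path between two points has length $\ell$, their distance lies in $[\ell,n\ell]$. So the intervals $(1/(n\ell),10n^2/\ell)$, one for each edge, cover the critical scales.

For $R\in I$, the relation $R\|\mathbf x_j-\mathbf x_l\|_2\le1$ is an equivalence relation, and it does not depend on $R$. Split $f=\sum_Cf_C$ according to its classes, and choose a point $\mathbf a_C$ in each class. Define

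$$F(s)=\sum_C\mathbb E|f_C(\sqrt s\,\boldsymbol\xi)|^2 .$$

This is a finite sum of exponentials in $s$.

For $C\ne C'$, let $\mathbf u$ point along $\mathbf a_C-\mathbf a_{C'}$. In the notation of Lemma 2,

$$iR\|\mathbf a_C-\mathbf a_{C'}\|_2\langle f_C,f_{C'}\rangle=\langle(G+G^*)f_C,f_{C'}\rangle-\langle(G-iR\mathbf u^T\mathbf a_C)f_C,f_{C'}\rangle-\langle f_C,(G-iR\mathbf u^T\mathbf a_{C'})f_{C'}\rangle .$$

Apply Lemma 2 to $V$ for the first term, and to the span of each class for the other two. The right side has modulus at most $5n\|f_C\|\|f_{C'}\|$. Hence $|\langle f_C,f_{C'}\rangle|\le\|f_C\|\|f_{C'}\|/(2n)$, which proves (4).

Next let $g=e^{-i\boldsymbol\zeta^T\mathbf a_C}f_C$. The contribution of $C$ to $F^{(l)}(s)$ is $2^{-l}\mathbb E(\Delta^l|g|^2)(\sqrt s\,\boldsymbol\xi)$. Leibniz's rule writes $\Delta^l|g|^2$ as $(4m)^l$ products of two derivatives, of total order $2l$. By Cauchy–Schwarz, Lemma 1 and then Lemma 2, each product has mean of modulus at most $n(2n/R)^{2l}\,\mathbb E|g(R\boldsymbol\xi)|^2$. Since $m\le n$, this proves (5).

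Finally, expand $F$ at zero to order $d$. Bound the coefficients by (5) at $R_1$, and the remainder by (5) at $R_2$:

$$F(R^2)\le en(8n^3)^{d+1}\big[(R/R_1)^{2d}F(R_1^2)+(R/R_2)^{2d+2}F(R_2^2)\big].$$

Together with (4), this gives (6). □

The next lemma shows that only integer growth rates can persist over long ranges of scales.

**Lemma 4.** *The following hold with constants depending only on $n$.*

*(a) For $0<R\le R'$, $N_2(R')\lesssim(R'/R)^{n-1}N_1(R)$. In particular, $N_1\asymp N_2$.*

*(b) The half-line $(0,\infty)$ splits into a bounded number of intervals, on each of which $N_2(R)\asymp cR^l$ for some $c>0$ and some integer $0\le l<n$.*

**Proof.** (a) If $\|\mathbf z\|_2\le R$, the density of $\mathbf z+R\boldsymbol\xi/2$ is at most a constant times that of $R\boldsymbol\xi$, because $m\le n$. Lemma 1 then gives $|f(\mathbf z)|\lesssim N_1(R)$ on this ball.

Turán's lemma [11] states that a univariate sum $g$ of $n$ exponentials with purely imaginary exponents satisfies $\sup_I|g|\le(A|I|/|I'|)^{n-1}\sup_{I'}|g|$ for intervals $I'\subset I$, where $A$ is absolute. Applied along lines through the origin, it gives

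$$|f(\mathbf z)|\lesssim(1+\|\mathbf z\|_2/R)^{n-1}N_1(R)\quad\text{for all }\mathbf z .$$

Take $\mathbf z=R'\boldsymbol\xi$ and integrate.

(b) By (a) and Lemma 1, $N_2$ is comparable to a constant on any interval of bounded endpoint ratio. This handles the covering intervals of Lemma 3.

Let $I$ be one of the at most $n$ remaining intervals, and put $P(R)=\max_{l<n}|F^{(l)}(0)|R^{2l}$. By (5), $P(R)\lesssim F(R^2)$ on $I$. If $M\ge1$ and $R,MR\in I$, then Taylor's formula, (4), (5) and (a) give

$$F(R^2)\le eP(R)+CM^{-2n}F(M^2R^2)\le eP(R)+C'M^{-2}F(R^2).$$

Fix $M$ with $C'M^{-2}\le1/2$. Then $N_2^2\asymp P$ on $I$, except on a final segment of endpoint ratio at most $M$. Since $P$ is a maximum of $n$ monomials, the claim follows. □

For integers $d,l\ge0$, a *test profile of type $(d,l)$* is a function

$$\Psi(R)=\min\{R/a,1\}^d\,\min\{R/b,1\}^l,\qquad a,b>0 .$$

**Lemma 5.** *Let $n\ge2$, and suppose that a map on the real line has distortion $D$ on $n$ terms.*

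*(a) There is a finite measure $\lambda$ on $\mathbb R$ such that $L_k(f)\le\|f\|_{L^2(\lambda)}\le DL_k(f)$ for all $n$-term residuals on the line.*

*(b) If $d+l\ge1$ and $n\ge\max\{(d+1)(l+1),\,d+l+2\}$, then every test profile of type $(d,l)$ satisfies*

$$\mathbb E\Psi(S)\le C_{d,l}\,D^2\sup_{R>0}\Psi(R)T(R).$$

**Proof.** (a) Translating all the points does not change $L_k$. Apply a translation-invariant mean in $z$ to the bounded functions $\langle\psi(x+z),\psi(y+z)\rangle$. The result is a stationary positive definite kernel whose norm still satisfies (3). It is continuous, because $L_k(e^{ih\zeta}-1)\to0$ as $h\to0$. Bochner's theorem provides $\lambda$.

(b) Constants depend only on $d$ and $l$. Put $q=d+l+1$ and $\omega(R)=\mathbb E\min\{S/R,1\}^q$. For $0<h\le1/R$,

$$\|(e^{ih\zeta}-1)^q\|_{L^2(\lambda)}\le D\,L_k\big((e^{ih\zeta}-1)^q\big)\lesssim D\,\omega(R).$$

When $|\zeta|>R$, the average of $|e^{ih\zeta}-1|^{2q}$ over these $h$ is bounded below. Therefore

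$$\lambda\{|\zeta|>R\}\lesssim D^2\omega(R)^2. \tag{7}$$

Now take $f=(e^{i\zeta/a}-1)^d(e^{i\zeta/b}-1)^l$, so that $|f(\zeta)|\lesssim\Psi(|\zeta|)$. For a small absolute $c>0$ and every $t>0$, the event $|e^{it\xi}-1|<c\min\{t,1\}$ has probability at most $1/3$. Hence $N_1\gtrsim\Psi$. By (a) and (7),

$$(\mathbb E\Psi(S))^2\lesssim\int\Psi(|\zeta|)^2d\lambda\lesssim D^2\int_0^\infty\omega^2\Psi\Psi'\,dR\le D^2\sup(\omega\Psi)\int_0^\infty\omega\Psi'\,dR. \tag{8}$$

Let $U$ be independent of $S$, with $\mathbb P\{U<u\}=u^q$ on $[0,1]$. Then $\omega(R)=\mathbb P\{S/U>R\}=\mathbb ET(UR)$. We also have $\Psi(R/U)\le U^{1-q}\Psi(R)$ and $\mathbb EU^{1-q}=q$. It follows that

$$\sup(\omega\Psi)\le q\sup(\Psi T),\qquad\int_0^\infty\omega\Psi'\,dR=\mathbb E\Psi(S/U)\le q\,\mathbb E\Psi(S).$$

Substituting into (8) completes the proof. □

**Theorem 1.** *Under Kernel Model 1, the following are equivalent.*

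*(i) For every $n$, some map on the real line has finite distortion on $n$ terms.*

*(ii) For every $(d,l)$ there is a constant $C$ such that all test profiles of that type satisfy $\mathbb E\Psi(S)\le C\sup_{R>0}\Psi(R)T(R)$.*

*(iii) For every $n$, $L_k(f)\asymp\|f\|_{k^\flat}$ for all $n$-term residuals in all dimensions, with constants depending only on $k$ and $n$.*

**Proof.** Clearly (iii) implies (i). Lemma 5 shows that (i) implies (ii), the type $(0,0)$ being trivial. Assume (ii). By Lemmas 1 and 4(a),

$$\frac1n\sup_RT(R)^2N_2(R)^2\le\|f\|_{k^\flat}^2\le n\,\mathbb E[N_2(S)N_2(S')]\lesssim L_k(f)^2 .$$

It remains to show that $\mathbb EN_2(S)\lesssim\sup(TN_2)$.

Let $I$ be an interval from Lemma 4(b), with endpoints $a\le b$ and $N_2(R)\asymp cR^l$. Set

$$\Psi_I(R)=c\min\{R/a,1\}^n\min\{R,b\}^l .$$

If $a=0$, omit the first minimum. If $b=\infty$, then $l=0$ because $f$ is bounded, and we omit the second. Thus $\Psi_I$ is a multiple of a test profile.

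We have $\Psi_I\asymp N_2$ on $I$. Moreover, $\Psi_I\lesssim N_2$ above $I$ by Lemma 1, and below $I$ by Lemma 4(a). Hence

$$\mathbb EN_2(S)\lesssim\sum_I\mathbb E\Psi_I(S)\lesssim\sum_I\sup(T\Psi_I)\lesssim\sup(TN_2).\qquad\square$$

**Corollary 1.** *Suppose that $T(R)\asymp R^{-\alpha}$ for $R\ge1$, where $\alpha>0$. If $\alpha\notin\mathbb N$, the conditions of Theorem 1 hold. If $\alpha\in\mathbb N$, no map on the line has finite distortion on $\alpha+2$ terms.*

**Proof.** Every test profile satisfies

$$\mathbb E\Psi(S)\le\Psi(1)+C\int_1^\infty R^{-\alpha}\Psi(R)\,\frac{dR}R ,$$

with $C$ depending on $k$ and the type. Suppose $\alpha\notin\mathbb N$. Then $R^{-\alpha}\Psi(R)$ is a multiple of a non-zero power of $R$ on each of at most three intervals. Its integral is therefore bounded by a constant times its supremum, which gives (ii).

If $\alpha\in\mathbb N$, take $\Psi(R)=\min\{R/b,1\}^\alpha$. Then $\mathbb E\Psi(S)\gtrsim b^{-\alpha}\log b$, while $\sup(\Psi T)\lesssim b^{-\alpha}$. Lemma 5(b) gives $D^2\gtrsim\log b$ for all large $b$, which is impossible. □

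**Remark 2.** For $\exp(-\|\mathbf x-\mathbf y\|_2^\alpha)$ with $\alpha<2$, the variable $S^2/2$ is positive stable of index $\alpha/2$, so $T(R)\asymp R^{-\alpha}$. For $\alpha=2$, the scale is constant and (ii) is immediate. Thus $\alpha=1$ is the only exception in this family. The Laplacian kernel $\exp(-\|\mathbf x-\mathbf y\|_1)$ used in [1] coincides with this exception along a coordinate axis. No kernel matches its loss, even on triples of points that differ in a single coordinate.

Theorem 1 says nothing about how the constants grow with $n$. For Matérn kernels, we now determine this growth up to logarithms.

**Theorem 2.** *Let $\nu>0$ with $2\nu\notin\mathbb N$. Every $n$-term residual, in every dimension, satisfies*

$$\frac{c_\nu}{\sqrt n\,(\log2n)^{\nu}}\,\|f\|_{k_{2\nu}}\le L_{k_\nu}(f)\le C_\nu\sqrt{n\log2n}\;\|f\|_{k_{2\nu}} . \tag{9}$$

*The left inequality holds for every $\nu>0$.*

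**Proof.** Constants depend only on $\nu$. Put $a_p(\tau)=w_\nu(e^\tau)N_p(e^\tau)$. By (1) and (2), $L_{k_\nu}(f)$ and $\|f\|_{k_{2\nu}}$ are constant multiples of $\|a_1\|_{L^1(\mathbb R)}$ and $\|a_2\|_{L^2(\mathbb R)}$, respectively.

*Upper bound.* For $\tau\ge0$, let $a(\tau)=e^{-2\nu\tau}N_2(e^\tau)$, so that $a\asymp a_2$ there. Bounding the scales below one by Lemma 1 gives

$$L_{k_\nu}(f)\lesssim\sqrt n\,\|a\|_{L^2(0,1)}+\int_0^\infty a. \tag{10}$$

Let $d=\lfloor2\nu\rfloor$ and $\epsilon=\operatorname{dist}(2\nu,\mathbb Z)>0$. Define $W$ by $(3n)^{2d+2}e^{-\epsilon W}=1/4$, so that $W\lesssim\log2n$.

Let $E$ consist of $[0,W]$ and all $\tau\ge0$ for which $[e^{\tau-W},e^{\tau+W}]$ contains a critical scale. By Lemma 3, $|E|\lesssim n\log2n$. For $\tau\ge0$ outside $E$, (6) yields

$$a(\tau)\le\tfrac14\big(a(\tau-W)+a(\tau+W)\big).$$

The function $a$ is integrable because $f$ is bounded. Integrating the last inequality gives

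$$\int_0^\infty a\le2\int_Ea\le2|E|^{1/2}\|a\|_{L^2(0,\infty)}.$$

With (10), this proves the upper bound.

*Lower bound.* We use Nelson's inequality [12] in its two-function form. Suppose $\boldsymbol\xi,\boldsymbol\xi'$ are jointly Gaussian standard vectors with cross-covariance $\rho'\mathbf I$, where $0\le\rho'\le\rho<1$. Then $\mathbb E|g(\boldsymbol\xi)h(\boldsymbol\xi')|\le\|g\|_{1+\rho}\|h\|_{1+\rho}$, with norms taken under the standard Gaussian measure.

Let $R'\ge R/\rho$. Apply Lemma 1, with $p=1$ and scale $(R'^2-R^2)^{1/2}$, to one of the two factors of $|f(R\boldsymbol\xi)|^2$. This produces a pair with correlation $R/R'$, and so

$$N_2(R)^2\le n\,\mathbb E|f(R\boldsymbol\xi)f(R'\boldsymbol\xi')|\le n\,N_{1+\rho}(R)N_{1+\rho}(R'). \tag{11}$$

Choose $J=\lceil\log\log(e^2n)\rceil$, and set $\rho=e^{-J}$ and $\Lambda=ne^{2\nu(J+2)}$. For $j\in\mathbb Z$, define

$$u_j=\int_j^{j+1}a_1,\qquad v_j^2=\int_j^{j+1}a_2^2,\qquad y_j=\int_j^{j+1}a_{1+\rho}.$$

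The function $R^{2\nu}w_\nu(R)$ is increasing. Multiply (11) by $w_\nu(R)^2$, and integrate over $\log R\in[j,j+1]$ and $\log R'\in[j+J+1,j+J+2]$. This gives

$$v_j^2\le\Lambda\,y_j\,y_{j+J+1}.$$

Put $\vartheta=2\rho/(1+\rho)$. Hölder's inequality, first in $\boldsymbol\xi$ and then in $\tau$, gives $y_j\le u_j^{1-\vartheta}v_j^\vartheta$. Summing over $j$, we obtain

$$\|\mathbf v\|_2^2\le\Lambda\|\mathbf y\|_2^2\le\Lambda\|\mathbf u\|_2^{2-2\vartheta}\|\mathbf v\|_2^{2\vartheta}.$$

Since $\|\mathbf v\|_2$ is finite, it follows that

$$\|\mathbf v\|_2\le\Lambda^{1/2+\rho/(1-\rho)}\|\mathbf u\|_1 .$$

Finally, $\Lambda\lesssim n(\log2n)^{2\nu}$, $\rho\le1/e$ and $\rho\log\Lambda\lesssim1$. This proves the lower bound. □

**Remark 3.** The failure at integers is only logarithmic in the resolution of the data. Suppose the points are $\delta$-separated, with $\delta\le1$. Beyond $R=10n^2/\delta$, (4) gives $N_2(R)^2\asymp\sum_jc_j^2$ with absolute constants, so $a$ is comparable to a decaying exponential there. Applying Cauchy–Schwarz below this scale in (10) gives, for every $\nu>0$,

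$$L_{k_\nu}(f)\le C_\nu\sqrt{n+\log(1/\delta)}\;\|f\|_{k_{2\nu}} .$$

This covers the common choices $\nu=1/2,3/2,5/2$.

Next we compare $k_{2\nu}$ with all other kernels. On the line, the spectral density $\mu$ of $k_\nu$ satisfies $\mu(\zeta)\asymp(1+|\zeta|)^{-2\nu-1}$. From now on, put $q=\lfloor2\nu\rfloor+1$ and $g_h=(e^{ih\zeta}-1)^q$. Since $q>2\nu$,

$$L_{k_\nu}(g_h)\asymp h^{2\nu}\qquad(0<h\le1), \tag{12}$$

with constants depending only on $\nu$.

**Theorem 3.** *If $2\nu\notin\mathbb N$, then*

$$c_\nu\,n\le D_n(k_\nu)\le C_\nu\,n(\log2n)^{\nu+1/2}.$$

*In particular, neither power of $n$ in (9) can be improved. If $2\nu\in\mathbb N$, then $D_n(k_\nu)$ is finite if and only if $n\le2\nu+1$.*

**Proof.** Write $L=L_{k_\nu}$. Suppose first that $2\nu\notin\mathbb N$. The upper bound is Theorem 2.

For the lower bound, take a map of distortion $D$ and the measure $\lambda$ of Lemma 5(a). Since $D\ge1$, we may assume $n\ge q+1$. Let $M$ be the largest integer with $(q+1)(2M-1)\le n$. The Fejér kernel

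$$K(s)=\sum_{|j|<M}(1-|j|/M)e^{ijs}$$

is non-negative, has mean one, and has mean square at least $2M/3$.

The residual $g_h(\zeta)K(t\zeta)$ has at most $n$ terms. As $t\to\infty$, its loss tends to $L(g_h)$ by the Riemann–Lebesgue lemma. The Cesàro limit in $t$ of its squared $L^2(\lambda)$-norm is at least $(2M/3)\|g_h\|_{L^2(\lambda)}^2$, by dominated convergence. Therefore

$$\|g_h\|_{L^2(\lambda)}^2\le\frac{3D^2}{2M}L(g_h)^2 . \tag{13}$$

By (12), the probability density $|g_h|\mu/L(g_h)$ gives vanishing mass to every bounded set as $h\to0$. We can thus choose $h_1,\dots,h_M$ and disjoint bounded sets $E_j$ successively, so that $f_j=g_{h_j}/L(g_{h_j})$ satisfies $\int_{E_j}|f_j|\mu\ge3/4$. For every choice of signs,

$$L\Big(\sum_j\pm f_j\Big)\ge\sum_j\Big(\int_{E_j}|f_j|\mu-\int_{E_j^c}|f_j|\mu\Big)\ge\frac M2 .$$

These sums have at most $n$ terms. Averaging their squared $L^2(\lambda)$-norms over the signs and using (13) gives $M^2/4\le3D^2/2$. Hence $D\ge M/\sqrt6\ge c_\nu n$.

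Now let $2\nu\in\mathbb N$. Corollary 1 shows that $D_n(k_\nu)=\infty$ for $n\ge2\nu+2$.

Suppose $n\le2\nu+1$, and take $a(\tau)=e^{-2\nu\tau}N_2(e^\tau)$ for $\tau\geq0$ as before. By Lemmas 1 and 4(a), $L(f)\asymp\int_0^\infty a$. The same lemmas show that $a\asymp a(0)$ on $[0,1]$, and that $a(\tau')\lesssim a(\tau)$ for $\tau'\ge\tau$. Hence $(1+\tau)a(\tau)\lesssim\int_0^\infty a$. This gives one direction of

$$\int_0^\infty(1+\tau)\,a(\tau)^2\,d\tau\asymp\Big(\int_0^\infty a\Big)^2. \tag{14}$$

For the other direction, Lemma 4(b) splits $[0,\infty)$ into boundedly many intervals, on each of which $a$ is comparable to an exponential with integer rate.

- If the rate is non-zero, the integral of $a$ over the interval is $\lesssim\sup a\lesssim\|a\|_{L^2(0,1)}$.
- If the rate is zero on $[\tau_1,\tau_2]$, use $(\tau_2-\tau_1)^2\le2\int_{\tau_1}^{\tau_2}\tau\,d\tau$.

This proves (14). Its left side is a multiple of $\|f\|_{k'}^2$, where the scale of $k'$ has density proportional to $(1+\log R)R^{-4\nu-1}$ on $R\ge1$. Hence $D_n(k_\nu)<\infty$. □

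## 4. Consequences for representative selection

Consider any finite dataset of distinct points and a budget $\varkappa$. Call a real reproduction profile $\boldsymbol\Theta$ *feasible* if it has at most $\varkappa$ non-zero rows. The row-sparsity penalty in [1] is a convex surrogate for this constraint. The residuals

$$f_t=e^{i\boldsymbol\zeta^T\mathbf x_t}-\sum_j\theta_{jt}e^{i\boldsymbol\zeta^T\mathbf x_j}$$

of a feasible profile have at most $\varkappa+1$ terms. Let $\boldsymbol\Theta^*$ minimize $\sum_tL_{k_\nu}(f_t)$ over feasible profiles. Put $\mathcal J_\nu(\boldsymbol\Theta)=\sum_t\|f_t\|_{k_\nu}$, and let $\mathcal J_\nu^*$ be its feasible minimum.

**Corollary 2.** *(a) If $2\nu\notin\mathbb N$, then on every dataset*

$$\mathcal J_{2\nu}(\boldsymbol\Theta^*)\le C_\nu\,\varkappa(\log2\varkappa)^{\nu+1/2}\,\mathcal J_{2\nu}^* .$$

*(b) If $\nu>1/2$ and $\varkappa=\lfloor2\nu\rfloor+3$, then $\mathcal J_\nu(\boldsymbol\Theta^*)/\mathcal J_\nu^*$ is unbounded over datasets of $\varkappa+1$ points on the line. This remains true if the coefficients are refitted on the selected representatives.*

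**Proof.** For (a), apply (9) to each residual of $\boldsymbol\Theta^*$ and of a minimizer of $\mathcal J_{2\nu}$.

For (b), choose $1/2<\gamma<\min\{\nu,1\}$ and $\nu/\gamma<b<2\nu$. Let $h\to0$ and $\eta=h^b$, and take the data $\{0,h,\dots,qh\}\cup\{1,1+\eta\}$. Every feasible profile omits a point.

Let $\chi(x)=\int\hat\chi(\zeta)e^{i\zeta x}d\zeta$ be smooth and compactly supported, equal to one at an omitted point and zero at all other data points. The residual $f$ of that point satisfies $\int f\hat\chi=1$, whatever the coefficients.

If $1$ or $1+\eta$ is omitted, take for $\chi$ a fixed cutoff near $1$ times an affine function of slope $\pm1/\eta$. Then $|\hat\chi|\lesssim\mu/\eta$, so the loss is $\gtrsim\eta$. By (12), omitting only $0$ achieves loss $O(h^{2\nu})=o(\eta)$. Hence, for small $h$, $\boldsymbol\Theta^*$ omits one of the points $jh$.

For that point, take for $\chi$ a fixed bump rescaled to width $h$. Then $\int|\hat\chi|^2/\mu\lesssim h^{-2\nu}$, and Cauchy–Schwarz gives $\|f\|_{k_\nu}\gtrsim h^\nu$. On the other hand, omitting only $1+\eta$ shows that

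$$0<\mathcal J_\nu^*\le\|e^{i\eta\zeta}-1\|_{k_\nu}\le2\eta^\gamma(\mathbb E|\zeta|^{2\gamma})^{1/2}=o(h^\nu).\qquad\square$$

Thus, to target a Matérn kernel of non-integer smoothness $\nu$ with an ℓ₁ loss, the features should be drawn from $k_{\nu/2}$.

## 5. Conclusion

An ℓ₁ loss on random Fourier features need not reflect the kernel that generated them, and need not match any kernel. We (i) characterized the Gaussian scale mixtures for which a match exists, (ii) showed that Matérn smoothness is doubled, with distortion optimal among all kernels up to logarithms, and (iii) found the exact number of points at which the integer cases fail.

These results concern the expected loss, equivalently the limit of many features, and we give no rate in $r$. The selection guarantee is for the budgeted problem rather than its convex relaxation. We do not know whether the logarithms in (9) can be removed.
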